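# A short proof of asymptotic normality for recursive U-quantiles

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Asymptotic normality, incomplete U-statistics, on-line estimator, stochastic approximation.

*AMS 2020 subject classifications.* Primary 62L20; secondary 62E20.

## Abstract

Let $X_1,X_2,\ldots$ be i.i.d. Hössjer (1997) introduced an on-line estimator of a quantile of $h(X_1,\ldots,X_m)$, with step size governed by a recursive kernel density estimate, and proved that it is asymptotically normal. We give a short proof of this theorem for the same designs, smoothing kernels and bandwidths. It needs no mixingale theory and no preliminary rates of convergence. The only limit theorems quoted are the convergence of $L^2$-bounded martingales and the central limit theorem for stationary, finitely dependent sequences. The two Hölder conditions of the original theorem are not needed: it suffices that $h(X_1,\ldots,X_m)$ has, near the quantile, a density that is continuous and positive at that point.

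## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $F$, and let $h$ be a measurable real function of $m\ge2$ arguments. For a vector $I=(i_1,\ldots,i_m)$ of distinct indices, write $h(X_I)=h(X_{i_1},\ldots,X_{i_m})$. These variables have a common distribution function $H_F$, and the parameter of interest is
$$\theta=\inf\{t:\ H_F(t)>p\},\qquad 0<p<1.$$
The empirical $p$-quantile of all the $h(X_I)$ available at time $n$ is called a U-quantile (see Serfling, 1984). It involves of the order of $n^m$ values. An on-line method uses a much smaller set $D_n$ of index vectors, the *design*. For a positive integer $\gamma$, Hössjer (1996, 1997) considered two designs.

**(D1)** Take integer vectors $\boldsymbol d_j=(d_{j1},\ldots,d_{jm})$, $1\le j\le\gamma$, with $0\le d_{j1}<\cdots<d_{jm}$ and $d_{1m}<\cdots<d_{\gamma m}$. Require the differences $d_{jk}-d_{jk'}$, over all $j$ and all $k\ne k'$, to be distinct. Put
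$$D_n=\{(i,\ldots,i)+\boldsymbol d_j:\ 1\le j\le\gamma,\ 1\le i\le n-d_{jm}\}.$$

**(D2)** For $m=2$, put $D_n=\{(i,j):\ 1\le i<j\le n,\ j-i\le\gamma\}$.

Since (D2) is the case $\boldsymbol d_j=(0,j)$ of (D1), it needs no separate treatment. Let $\bar m=1+d_{\gamma m}$. For $n\ge\bar m$, the set $D_n\setminus D_{n-1}$ consists of $\gamma$ vectors, all with entries in $\{n-\bar m+1,\ldots,n\}$.

Put $\psi(x)=p-1_{\{x\le0\}}$. Given a smoothing kernel $K$ and constants $r,\rho,\nu>0$, the recursive U-quantile is defined for $n\ge\bar m$ by
$$\hat\theta_n=\hat\theta_{n-1}+\frac1{n\gamma b_{n-1}}\sum_{I\in D_n\setminus D_{n-1}}\psi\big(h(X_I)-\hat\theta_{n-1}\big),\tag{1.1}$$
$$h_n=h_{n-1}+\frac1{n\gamma}\sum_{I\in D_n\setminus D_{n-1}}\Big(n^rK\big(n^r(h(X_I)-\hat\theta_n)\big)-h_{n-1}\Big),\tag{1.2}$$
$$b_n=\max\big(\rho/\log n,\ \min(h_n,\nu\log n)\big).\tag{1.3}$$
If $\bar m=2$, we read $1/b_1$ as $0$.

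Recursions of this kind for ordinary quantiles are due to Tierney (1983) and Holst (1987). Hössjer (1997, Theorem 2) proved that $\hat\theta_n$ is asymptotically normal, and we know of no other proof of that theorem. His argument establishes consistency, and then polynomial rates, for both $\hat\theta_n$ and $h_n$. It uses lemmas of Derman and Sacks (1959) and Venter (1967), and a mixingale convergence theorem of McLeish (1975). The rates allow a comparison with an auxiliary recursion, for which the conditions of the invariance principle of McLeish (1977) are then verified.

Our proof rests on three observations.

1. Since $K\ge0$, the sequence $nb_n$ is non-decreasing. Consistency then follows by summation by parts.
2. The increments of $nh_n(\hat\theta_n-\theta)$ eventually do not involve the random gain $1/b_{n-1}$. This product is therefore an incomplete U-statistic plus a simple remainder.
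3. The remainder is of smaller order than $\sqrt n+\sum_{k<n}|\hat\theta_k-\theta|$. The representation itself then shows that this quantity is $O_p(\sqrt n)$, so no rate is needed in advance.

Several ingredients are borrowed. Conditioning $\bar m$ steps back and the outline of Lemma 3 come from Hössjer (1997), who builds on Holst (1987). Multiplying the error by an accumulated slope, so that the recursion telescopes, is familiar from recursive least squares. Sharia (2007, Lemma 3.1) uses this device for general recursive estimators, taking negligibility of the remainder as a hypothesis. Pathwise consistency arguments are classical (Blum, 1954; Ljung, 1978). For independent errors, it is known that a consistent slope estimate needs no rate (Lai and Robbins, 1979). For linear representations under dependence, see Ruppert (1982) and Englund, Holst and Ruppert (1989). No result of these papers is assumed below.

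Section 2 treats the incomplete U-statistic that gives the limit law. The theorem is stated in Section 3 and proved in Section 4.

## 2 Asymptotic results for the linear term

Suppose that $H_F$ has a derivative $f>0$ at $\theta$. Then $H_F(\theta)=p$, so the bounded variables $A(X_I)=\psi(h(X_I)-\theta)/f$ have mean zero. Put
$$T_n=\frac1\gamma\sum_{I\in D_n}A(X_I).$$
Let $\sigma_m^2=EA(X_I)^2$. Let $\sigma_{1kl}^2=E\big(A(X_I)A(X_J)\big)$, where $I$ and $J$ have exactly one common entry, in position $k$ of $I$ and position $l$ of $J$. Define
$$\sigma^2=\sum_{k,l=1}^m\sigma_{1kl}^2,\qquad \sigma^2(\gamma)=\sigma^2+\frac{\sigma_m^2-\sum_{k=1}^m\sigma_{1kk}^2}{\gamma}.$$
The following fact is standard (cf. Brown and Kildea, 1978; Hössjer, 1996). We include the proof for completeness.

**Proposition 1** *For a design (D1) or (D2), if $H_F'(\theta)=f>0$, then $ET_n^2=n\sigma^2(\gamma)+O(1)$ and $T_n/\sqrt n\xrightarrow{\mathcal L}N(0,\sigma^2(\gamma))$.*

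**Proof.** Fix $I\in D_n$, a translate of $\boldsymbol d_j$ with all entries in $[\bar m,n-\bar m]$. For each triple $(j',k,l)$, exactly one translate $J\in D_n$ of $\boldsymbol d_{j'}$ has its $l$th entry equal to the $k$th entry of $I$. The $m$ triples $(j,k,k)$ give $J=I$. For any other triple, $J$ shares no second entry with $I$, because the differences in (D1) are distinct. Vectors disjoint from $I$ give independent terms. Hence
$$\sum_{J\in D_n}E\big(A(X_I)A(X_J)\big)=\sigma_m^2+\gamma\sigma^2-\sum_k\sigma_{1kk}^2=\gamma\sigma^2(\gamma).$$
There are $\gamma n+O(1)$ such $I$, and the remaining ones contribute $O(1)$ in total. This gives the variance.

The increments $T_n-T_{n-1}$, $n\ge\bar m$, are bounded, centred, stationary and $\bar m$-dependent. For any such sequence, the sum of the first $n$ terms divided by $\sqrt n$ converges in law to the centred normal distribution with the limiting variance (Hoeffding and Robbins, 1948). □

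## 3 On-line estimator

We use the following conditions, labelled to match Hössjer (1997).

**(A)** The starting values $\hat\theta_{\bar m-1}$ and $h_{\bar m-1}$ are arbitrary real numbers.

**(B′)** In a neighbourhood of $\theta$, $H_F$ has a density $h_F$ that is continuous at $\theta$, and $f=h_F(\theta)>0$.

**(D)** $0<r<1/2$.

**(E)** $K$ is a Lipschitz continuous probability density with compact support.

**Theorem 1** *For a design (D1) or (D2), under (A), (B′), (D) and (E), we have $\hat\theta_n-\theta=T_n/n+o_p(n^{-1/2})$. Consequently,*
$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{\mathcal L}N\big(0,\sigma^2(\gamma)\big).$$

This contains Theorem 2 of Hössjer (1997). That theorem assumes in addition that $h_F$ is Hölder continuous near $\theta$ (his condition (B)), and that $H_F$ is Hölder continuous of order greater than $1/2$ on the whole line (his condition (C)).

## 4 Proof of Theorem 1

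Subtracting $\theta$ from $h$ and from the estimates, we may assume that $\theta=0$. Write $t_n=\hat\theta_n$ and $H=H_F$. Then
$$H(t)=p+ft+o(|t|)\quad\text{as }t\to0.\tag{4.1}$$
Define
$$G_n(t)=\frac1\gamma\sum_{I\in D_n\setminus D_{n-1}}1_{\{h(X_I)\le t\}},\qquad g_n(t)=\int n^rK\big(n^r(z-t)\big)\,dG_n(z).$$
Thus $G_n$ is a distribution function and $0\le g_n\le\|K\|_\infty n^r$. The recursions (1.1) and (1.2) become
$$nb_{n-1}(t_n-t_{n-1})=p-G_n(t_{n-1}),\qquad nh_n-(n-1)h_{n-1}=g_n(t_n).\tag{4.2}$$

From now on $n\ge2\bar m$, and sums start at $2\bar m$ unless otherwise indicated. Limits and the symbols $O$ and $o$ are meant almost surely. Their implied constants, like $C$ and $C'$, may depend on the sample path.

Let $\mathcal F_n=\sigma(X_1,\ldots,X_n)$ and $E_n=E(\,\cdot\mid\mathcal F_{n-\bar m})$. The random functions $G_n$ and $g_n$ are independent of $\mathcal F_{n-\bar m}$. In particular, $E_nG_n(s)=H(s)$ for every $\mathcal F_{n-\bar m}$-measurable $s$. One such variable is $s_n=t_{n-\bar m}$. Since $b_k\ge\rho/\log k$, (4.2) gives the deterministic bound
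$$|t_k-t_l|\le\delta_n:=\frac{2\bar m\log n}{\rho n}\qquad(n-\bar m\le k,l\le n).\tag{4.3}$$
Finally, (D) allows us to fix $\alpha\in(1/2,1)$ with
$$(1+2r)\alpha<1.\tag{4.4}$$

The first lemma is the usual martingale strong law (cf. Neveu, 1975, Chapter VII), with a lag.

**Lemma 1** *Let each $W_n$ be square integrable and $\mathcal F_n$-measurable, and put $V_n=1+\sum_{k\le n}E_kW_k^2$. Then*
$$\sum_{k\le n}W_k=\sum_{k\le n}E_kW_k+O(V_n^\alpha).$$

**Proof.** Put $Y_k=(W_k-E_kW_k)/V_k^\alpha$. Since $V_k$ is $\mathcal F_{k-\bar m}$-measurable, we have $E_kY_k=0$ and
$$\sum_kEY_k^2\le E\sum_k\frac{V_k-V_{k-1}}{V_k^{2\alpha}}\le\int_1^\infty x^{-2\alpha}\,dx<\infty.$$
Along each residue class modulo $\bar m$, the $Y_k$ are thus the increments of an $L^2$-bounded martingale. Hence $\sum_kY_k$ converges. As $V_k$ is non-decreasing, summation by parts gives
$$\Big|\sum_{k\le n}V_k^\alpha Y_k\Big|\le2V_n^\alpha\sup_j\Big|\sum_{k\le j}Y_k\Big|.\qquad\square$$

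**Lemma 2** $t_n\to0$.

**Proof.** By (4.2), $nh_n$ is non-decreasing. So are $n/\log n$ and $n\log n$ for $n\ge3$, and hence, by (1.3), so is $nb_n$. The numbers $a_n=1/((n-1)b_{n-1})$ are therefore non-increasing. Also by (1.3), $a_n=O(n^{-1}\log n)$ and $\sum a_n=\infty$.

Fix $\varepsilon>0$. Put $x_k=(1-1/k)(p-G_k(\varepsilon))$ and $\mu=(H(\varepsilon)-p)/2$, which is positive by (4.1). Since $G_k$ is monotone,
$$t_k-t_{k-1}\le a_kx_k\quad\text{whenever }t_{k-1}>\varepsilon.$$
Lemma 1 gives $\sum_{k\le j}x_k=-2\mu j+O(j^\alpha)$. Thus, for all $j>i\ge2\bar m$,
$$\sum_{k=i+1}^j(x_k+\mu)\le Cj^\alpha-\mu(j-i)\le Ci^\alpha+\sup_{l\ge0}\,(Cl^\alpha-\mu l)\le C'i^\alpha.$$
Because the $a_k$ are positive and non-increasing, summation by parts yields $\sum_{k=i+1}^na_k(x_k+\mu)\le\eta_i$, where $\eta_i=C'i^\alpha a_{i+1}\to0$. Consequently,
$$t_n\le t_i+\eta_i-\mu\sum_{k=i+1}^na_k\quad\text{whenever }t_i,\ldots,t_n>\varepsilon.\tag{4.5}$$

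Since $\sum a_k=\infty$, (4.5) forces $t_n\le\varepsilon$ infinitely often. If $n$ is large and $t_n>\varepsilon$, let $i-1$ be the last index before $n$ with $t_{i-1}\le\varepsilon$. Then $t_n\le\varepsilon+\delta_i+\eta_i$ by (4.3) and (4.5), and $i\to\infty$ with $n$. Hence $\limsup t_n\le\varepsilon$.

The same argument applies to $-t_n$, with $x_k=(1-1/k)(G_k(-\varepsilon)-p)$ and $\mu=(p-H(-\varepsilon))/2$. Now let $\varepsilon\to0$ along a sequence. □

**Lemma 3** $E_ng_n(t_n)\to f$ *and* $h_n\to f$.

**Proof.** If $L$ is a Lipschitz constant for $K$, then $|g_n(t_n)-g_n(s_n)|\le Ln^{2r}\delta_n\to0$. Since $s_n\to0$ and $K$ has compact support, (B′) gives, for all large $n$,
$$E_ng_n(s_n)=\int K(v)\,h_F(s_n+n^{-r}v)\,dv,$$
and this tends to $f$. The first claim follows.

Now apply Lemma 1 to $W_n=g_n(t_n)$, for which $V_n=O(n^{1+2r})$. By (4.2) and (4.4),
$$nh_n=\sum_{k\le n}E_kg_k(t_k)+o(n)=nf+o(n).\qquad\square$$

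**Proof of Theorem 1.**

*Step 1: a telescoping identity.* By Lemma 3, $b_{n-1}=h_{n-1}$ for all large $n$. For such $n$, (4.2) gives
$$\begin{aligned}nh_nt_n-(n-1)h_{n-1}t_{n-1}&=(n-1)h_{n-1}(t_n-t_{n-1})+t_ng_n(t_n)\\&=(1-1/n)\big(p-G_n(t_{n-1})\big)+t_ng_n(t_n).\end{aligned}$$
Put $P_n=t_ng_n(t_n)$ and $Q_n=G_n(t_{n-1})-G_n(0)$. Since $p-G_n(0)=f(T_n-T_{n-1})$, summation yields
$$nh_nt_n=fT_n+\sum_{k\le n}(P_k-Q_k)+O(\log n).\tag{4.6}$$

*Step 2: the remainder.* Define
$$u_n=|t_{n-1}|+n^{-1/2},\qquad\Lambda_n=\sum_{k\le n}u_k,\qquad c_n=|s_n|+\delta_n.$$
Then $u_n\to0$, $\delta_n=o(u_n)$, $c_n=O(u_n)$ and $\sqrt n=O(\Lambda_n)$. From (4.3), the monotonicity of $G_n$, and the bounds $|Q_n|\le1$ and $0\le g_n\le\|K\|_\infty n^r$, we obtain
$$H(s_n-\delta_n)-p\le E_nQ_n\le H(s_n+\delta_n)-p,\qquad E_nQ_n^2\le H(c_n)-H(-c_n),$$
$$|E_nP_n-s_nE_ng_n(t_n)|\le\delta_nE_ng_n(t_n),\qquad E_nP_n^2\le\|K\|_\infty n^rc_n^2\,E_ng_n(t_n).$$
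By (4.1) and Lemma 3, both $E_nP_n$ and $E_nQ_n$ equal $fs_n+o(u_n)$, and both conditional second moments are $O(n^ru_n)$.

Apply Lemma 1 to $W_n=P_n-Q_n$. We have just shown that
$$\sum_{k\le n}E_kW_k=o(\Lambda_n),\qquad V_n=O(n^r\Lambda_n)=O(\Lambda_n^{1+2r}).$$
By (4.4), $V_n^\alpha=o(\Lambda_n)$. Hence (4.6) becomes
$$nh_nt_n=fT_n+o(\Lambda_n).\tag{4.7}$$

*Step 3: the size of $\Lambda_n$.* Put $Z_n=2|T_n|+\sqrt n$. By (4.7) and Lemma 3, for all large $n$,
$$\Lambda_{n+1}=\Lambda_n+|t_n|+(n+1)^{-1/2}\le\Big(1+\frac1{4n}\Big)\Lambda_n+\frac{Z_n}n.$$
Since $1+1/(4n)\le(1+1/n)^{1/3}$, dividing by $(n+1)^{1/3}$ and summing gives
$$n^{-1/3}\Lambda_n\le C+\sum_{k\le n}k^{-4/3}Z_k,$$
with $C$ almost surely finite. By Proposition 1, $EZ_k=O(\sqrt k)$, so the last sum has expectation $O(n^{1/6})$. Markov's inequality now gives $\Lambda_n=O_p(\sqrt n)$.

The remainder in (4.7) is therefore $o_p(\sqrt n)$. Since $h_n\to f$ and $T_n=O_p(\sqrt n)$, we conclude that
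$$\sqrt n\,t_n=T_n/\sqrt n+o_p(1),$$
and Proposition 1 gives the limit law. □
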